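# The Mistake Frequencies of the Binary Multi-Valued Neuron Solve a Zero-Sum Game

Claude

*Autonomous unpublished manuscript*

***Abstract*—The error-correction rule of the multi-valued neuron (MVN) can run forever on 2-separable data. We determine what it computes in that case, for a constant real learning rate and training by epochs. The mistake frequencies approach the optimal strategies of a symmetric zero-sum game, given by the imaginary part of the signed Gram matrix of the samples. If this game has rank $2m$, the distance after $T$ epochs is $O(T^{-1/(m+1)})$. The exponent is optimal when the order may change between epochs. For $n$ generic inputs and labels separable without bias, the samples misclassified infinitely often form an odd set of size at most $2n-1$, and each such set arises from exactly one dichotomy. On $N$ independent samples with a density, labeled by a neuron without bias, the limiting classifier has expected test error at most $(2n-1)/(N+1)$, and the constant is sharp.**

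*Keywords*—Complex-valued neural networks, Multi-valued neuron, Zero-sum games, Convergence, Generalization

## I. Introduction

The discrete MVN [2], [3] divides the complex plane into $k$ sectors and outputs a $k$-th root of unity. Xu and Liang [1] showed that its learning rule can fail to terminate on separable data when $k=2$. Two repairs are available: a complex learning rate [4], and an activation function with centered outputs [1], [5]. Both alter the algorithm. We leave it unchanged and ask what it is computing while it fails to terminate.

Let $k=2$, and let $O$ be the unit circle. The samples are $X_j=(1,x_j)$ with $x_j\in O^n$ and labels $y_j=\pm1$, for $j=1,\dots,N$. The weight $W=(w_0,\dots,w_n)$ gives the output $P(W\cdot X)$, where the dot product is bilinear and

$$P(z)=1\ \text{ if } z=0 \text{ or } 0\le\arg z<\pi,\qquad P(z)=-1\ \text{ otherwise}.$$

After a mistake on $X_l$, the error-correction rule with constant learning rate $C>0$ is

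$$W\leftarrow W+\eta\,y_l\overline{X_l},\qquad \eta=\frac{2C}{n+1}.\tag{1}$$

An *epoch* presents each sample once, in any order. A run terminates at an epoch with no mistake, and is *infinite* if there is no such epoch.

The *margin* of sample $j$ is $s_j(W)=y_j\operatorname{Im}(W\cdot X_j)$. A negative margin means a mistake, a positive margin means a correct output, and a zero margin is a *tie*. The update (1) adds $\eta A_{jl}$ to $s_j$, where

$$A_{jl}=y_jy_l\operatorname{Im}(x_j\cdot\overline{x_l}).\tag{2}$$

The matrix $A$ is skew-symmetric. It is the Gram matrix of an alternating form on $\mathbb R^{2n}$, so its rank is $2m$ for some $m\le n$.

Let $W_T$ be the weight after $T$ epochs, and let $u_T(j)$ count the mistakes on sample $j$ in those epochs. Put $M_T=\sum_ju_T(j)$ and $p_T=u_T/M_T$. In an infinite run $T\le M_T\le NT$, and

$$W_T=W_0+\eta M_T\sum_jp_T(j)\,y_j\overline{X_j},\qquad s(W_T)=s(W_0)+\eta M_T\,Ap_T.\tag{3}$$

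*Definition 1.1:* A probability vector $p$ is an *optimal strategy* of the game $A$ if $Ap\ge0$. The set of optimal strategies is denoted by $\Omega$. It is nonempty by the minimax theorem.

*Definition 1.2:* The labels are *separable without bias* if some $V\in\mathbb C^n$ satisfies $y_j\operatorname{Im}(V\cdot x_j)>0$ for all $j$.

The second definition is the natural one here, because (1) never changes $\operatorname{Im}w_0$.

Section II shows that termination is exceptional, and Section III discusses earlier work. Section IV proves that $p_T$ approaches $\Omega$ in every infinite run, and studies the limiting classifier. Section V shows that the rate cannot be improved if the order may vary.

## II. Example of the binary MVN learning

*Theorem 2.1:* If a run terminates after at least one update, its last update was made at a tie. Consequently, for almost every $W_0$ that misclassifies some sample, every run is infinite.

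*Proof:* Since $A_{ll}=0$, an update on $X_l$ does not change $s_l$. If the last update had $s_l<0$, then $X_l$ would be misclassified again at its next presentation. A tie requires $s_l(W_0)=-\eta(Au)_l$ for some $l$ and some $u\in\mathbb Z^N$. This confines $W_0$ to countably many real hyperplanes. ■

*Example 2.1:* Take $X_1=(1,1,1)$, $X_2=(1,i,i)$, $X_3=(1,1,i)$ and $y=(1,1,-1)$. The vector $V=(2,-1+i)$ separates these samples without bias, and

$$A=\begin{pmatrix}0&-2&1\\2&0&-1\\-1&1&0\end{pmatrix}.$$

This is a weighted rock–paper–scissors game with optimal strategy $(\frac14,\frac14,\frac12)$. Table I shows the run with $\eta=1$ and the order $1,2,3$. The margins have period three, and the mistakes occur in the proportions $1:1:2$.

TABLE I. THE TRAINING OF EXAMPLE 2.1

| Epoch $T$ | Mistakes | $W_T$ | $2s(W_T)$ |
|---|---|---|---|
| 0 | – | $(i/2,\ 0,\ 0)$ | $(1,1,-1)$ |
| 1 | $X_3$ | $(-1+i/2,\ -1,\ i)$ | $(3,-1,-1)$ |
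| 2 | $X_2$ | $(i/2,\ -1-i,\ 0)$ | $(-1,-1,1)$ |
| 3 | $X_1,X_3$ | $(i/2,\ -1-i,\ 1+i)$ | $(1,1,-1)$ |

## III. Comment

I) The closest result is [1, Theorem 2.1]. There $X_N$ is alone in its class and $\operatorname{Im}(\overline{X_N}\cdot X_j)\le0$ for all $j$. For suitable initial weights, $X_N$ is then the only sample ever misclassified. By (2), this hypothesis says exactly that the pure strategy $e_N$ is optimal. The results below extend that case to mixed strategies and arbitrary initial weights.

II) We will see that an epoch is an approximate best response in a game whose strategies are the subsets of the samples. This links (1) to fictitious play. Its convergence is due to Robinson [6], and approximate best responses were treated in [8]. The classical rate [6], [7] has an exponent depending on the number of strategies, which is $2^N$ here. We therefore run an induction in Robinson's style over the rank.

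Slow runs of fictitious play were constructed in [9], [10], [11]. In those dynamics one best response is played per step, whereas (1) updates on every mistake, so Section V needs its own construction. It borrows from Daskalakis and Pan [9] the idea of nesting a padded slow run inside a larger one.

III) The role of odd supports in skew-symmetric games goes back to Kaplansky [12]. Brandl [13] proved that the support is uniform among odd sets if the law of the game is invariant under sign changes and the optimal strategy is almost surely unique. Theorem 4.2 adapts his sign-change argument to low rank, where uniqueness can fail and only separable labelings are counted. Theorem 4.3 uses the leave-one-out argument familiar from support vector machines [15].

## IV. The limit of the binary MVN

*Theorem 4.1:* Let $\operatorname{rank}A=2m$. For any samples, separable or not, every infinite run satisfies

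$$\sum_j\max\{0,-s_j(W_T)\}\le\sum_j\max\{0,-s_j(W_0)\}+c\,\eta\,T^{m/(m+1)},\tag{4}$$

$$\operatorname{dist}(p_T,\Omega)\le c'\,T^{-1/(m+1)}\tag{5}$$

for all $T\ge1$. Here $c$ depends only on $A$, and $c'$ only on $A$ and $s(W_0)/\eta$.

The proof uses the following estimate.

*Lemma 4.1:* Let $K$ be a real skew-symmetric matrix of rank at most $2m$, indexed by a finite set $I$. Suppose that $v_t\in\mathbb R^I$ and $g_t\in I$ satisfy, for $t\ge0$,

$$v_{t+1}=v_t+Ke_{g_t},\qquad v_t(g_t)\ge E_t-D,\qquad E_t=\max_gv_t(g).$$

Then $|E_T-E_0|\le cT^{m/(m+1)}$ for $T\ge1$, where $c$ depends only on $K$ and $D$.

*Proof:* All constants depend only on $K$ and $D$. We say that $g_t$ is *played* at time $t$. Each coordinate of $v_t$ changes by $O(1)$ per step. Hence, if $g$ is played in a time interval of length $\ell\ge1$, then

$$v_t(g)=E_t+O(\ell)\quad\text{throughout that interval}.\tag{6}$$

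For $J\subseteq I$, let $Z_J$ be the space of vectors supported on $J$ with sum zero. Let $2\rho(J)$ be the rank of the form $a^{\mathsf T}Kb$ on $Z_J$, so that $\rho(J)\le m$. We prove the following by induction on $r$. If $t_0<t_1$ and the set $J$ played in $[t_0,t_1]$ has $\rho(J)\le r$, then

$$E_{t_1}-E_{t_0}=O\big((t_1-t_0)^{r/(r+1)}\big).\tag{7}$$

**Case I: $r=0$.** The form vanishes on $Z_J$, so $K_{hf}-K_{gf}=K_{hg}$ for $f,g,h\in J$. Thus $v_t(h)-v_t(g)$ is affine in $t$ with slope $K_{hg}$.

Suppose that $g$ is played at $t'$ and $t''$, and that $h$ is played at $t\in[t',t'']$. The affine function is at most $D$ at $t'$ and $t''$, and at least $-D$ at $t$. If $K_{hg}\ne0$, then $t$ lies within $2D/|K_{hg}|$ of $t'$ or $t''$. So $v_t(g)$ changes in only $O(1)$ steps of $[t',t'']$, and $E_{t''}-E_{t'}=O(1)$.

Starting at $t_0$, jump to the last time in $[t_0,t_1]$ at which the current strategy is played, advance one step, and repeat. There are at most $|I|$ jumps, which proves (7).

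**Case II: $r\ge1$.** We may assume $\rho(J)=r$. Call $B\subseteq J$ a *basis* if $|B|=2r+1$ and the form is nondegenerate on $Z_B$. A skew-symmetric matrix of rank $2r$ has a nonsingular principal submatrix of order $2r$. Therefore every subset of $J$ with $\rho=r$ contains a basis.

Fix a basis $B$. By nondegeneracy, there is a vector $\pi$ supported on $B$, with sum one, that is orthogonal to $Z_B$ for the form. Then $K\pi$ is constant on $B$, and the constant is $\pi^{\mathsf T}K\pi=0$.

Likewise, for $h\in J$ there is $\lambda_h$ supported on $B$, with sum one, such that $d_h=e_h-\lambda_h$ is orthogonal to $Z_B$. The ranks on $Z_B$ and $Z_J$ agree, so $d_h$ is orthogonal to all of $Z_J$. Hence $d_h^{\mathsf T}Ke_g$ has the same value for every $g\in J$, namely

$$\alpha_{hB}=d_h^{\mathsf T}K\pi=(K\pi)_h.$$

On $[t_0,t_1]$ we obtain

$$f_{hB}(t):=d_h^{\mathsf T}v_t\ \text{ is affine with slope }\alpha_{hB},\qquad \pi^{\mathsf T}(v_{t+1}-v_t)=-\alpha_{g_tB}.\tag{8}$$

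Let $\Sigma\subset\mathbb R$ be the set of zeros of the nonconstant functions $f_{hB}$, over all $h$ and $B$. It has $O(1)$ elements.

First consider $Q=[t',t'+\ell]\subseteq[t_0,t_1]$ with $\ell\ge1$ and $\operatorname{dist}(t',\Sigma)>c_*\ell$. If $h$ and all elements of $B$ are played in $Q$, then $f_{hB}(t')=O(\ell)$ by (6). The slopes belong to a finite set determined by $K$. For a large enough constant $c_*$, this forces $\alpha_{hB}=0$. By (8), the quantity $\pi^{\mathsf T}v_t$ is therefore constant on $Q$ for every basis played in $Q$.

Cut $Q$ into blocks of length $\Lambda=\lceil\ell^{r/(r+1)}\rceil$, the last possibly shorter. If no basis is played in a block, then $E$ changes over it by $O(\Lambda^{(r-1)/r})$, by induction. If a basis $B$ is played in a block, then $E_t=\pi^{\mathsf T}v_t+O(\Lambda)$ there, by (6). In that case we jump to the end of the last block of $Q$ in which $B$ is played, and $E$ changes by $O(\Lambda)$. Each basis causes at most one jump. The total change over $Q$ is

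$$O\Big(\Lambda+\frac{\ell}{\Lambda}\Lambda^{(r-1)/r}\Big)=O(\ell^{r/(r+1)}).\tag{9}$$

If $\Sigma$ is empty, take $Q=[t_0,t_1]$. Otherwise cover $[t_0,t_1]$ from left to right. The interval starting at $t'$ has length $\max\{1,\lfloor\operatorname{dist}(t',\Sigma)/2c_*\rfloor\}$, and the last one is truncated at $t_1$. The bound (9) holds for each interval, trivially so for length one.

The untruncated intervals with length in $[2^q,2^{q+1})$ start within $2^{q+2}c_*$ of $\Sigma$, so there are $O(1)$ of them for each $q$. Summing (9) gives a geometric series, and (7) follows. ■

*Proof of Theorem 4.1:* Let $I$ consist of all subsets of $\{1,\dots,N\}$, and put

$$K_{gh}=-\mathbf 1_g^{\mathsf T}A\mathbf 1_h,\qquad v_t(g)=-\frac1\eta\sum_{j\in g}s_j(W_t).$$

Let $g_t$ be the set of mistakes in epoch $t+1$. Then $\operatorname{rank}K\le2m$, $v_{t+1}=v_t+Ke_{g_t}$, and $\eta E_t=\sum_j\max\{0,-s_j(W_t)\}$.

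When sample $j$ is presented in this epoch, its margin differs from $s_j(W_t)$ by at most $\eta\sum_l|A_{jl}|$. That margin is nonpositive if $j\in g_t$ and nonnegative otherwise. Hence $E_t-v_t(g_t)\le\sum_{j,l}|A_{jl}|$, and Lemma 4.1 gives (4).

By (3) and $M_T\ge T$, every entry of $Ap_T$ is at least $-O(T^{-1/(m+1)})$. Hoffman's theorem [16] bounds the distance to a nonempty polyhedron by a constant times the largest violation of its defining inequalities. This gives (5). ■

We now identify the limit. Let $\hat A_{jl}=\operatorname{Im}(x_j\cdot\overline{x_l})$. Call the inputs *generic* if

- (G1) any $2n$ or fewer of the $x_j$ are linearly independent over $\mathbb R$;
- (G2) every principal submatrix of $\hat A$ of even order at most $2n$ is nonsingular.

Almost all inputs are generic. Indeed, each condition is the nonvanishing of a real-analytic function on a torus. None of these functions vanishes identically, because $O^n$ contains a basis of $\mathbb R^{2n}$, and a nonsingular skew-symmetric matrix has nonsingular principal submatrices of every even order. Note that (G2) holds for $A$ if it holds for $\hat A$.

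*Theorem 4.2:* Let the inputs be generic and the labels separable without bias.

1. The game $A$ has a unique optimal strategy $p$. Its support $S$ has odd size at most $2n-1$, and $(Ap)_j>0$ for $j\notin S$.
2. In every infinite run, each sample in $S$ is misclassified in a fraction of the epochs bounded away from zero, and each other sample only finitely often. Moreover, $\|p_T-p\|=O(T^{-2/(|S|+1)})$ and
$$\frac{W_T}{\eta M_T}\longrightarrow W^*=\sum_{j\in S}p_jy_j\overline{X_j}.$$
3. For fixed inputs, $\pm y\mapsto S$ is a bijection from the dichotomies separable without bias onto the odd subsets of $\{1,\dots,N\}$ of size at most $2n-1$.

*Proof:* 1) Let $p\in\Omega$ have support $S$, and put $z=\sum_jp_jy_jx_j$. Separability gives $z\ne0$, and $(Ap)_j=y_j\operatorname{Im}(x_j\cdot\bar z)$.

Let $F=\{j:(Ap)_j=0\}$. From $p^{\mathsf T}Ap=0$ and $Ap\ge0$ we get $S\subseteq F$. The $x_j$ with $j\in F$ lie in a real hyperplane, so $|F|\le2n-1$ by (G1). The principal submatrix $A_S$ is singular, so $|S|$ is odd by (G2). If $j\in F\setminus S$, then $A_{S\cup\{j\}}$ is singular and has even order at most $2n$, which is impossible. Thus $F=S$.

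If $p'$ is also optimal, the numbers $p'^{\mathsf T}Ap$ and $p^{\mathsf T}Ap'$ are nonnegative with sum zero. Both vanish, so $p$ and $p'$ have the same support. By (G2), $A_S$ has rank $|S|-1$, and hence $p'=p$.

2) Theorem 4.1 gives $p_T\to p$, and (3) gives the limit of the weights. For $j\in S$ we have $u_T(j)\ge Tp_j/2$ for large $T$. For $j\notin S$, (3) shows that $s_j(W_T)\to+\infty$. Margins vary by a bounded amount within an epoch, so such a sample is eventually always correct.

From then on the run is an infinite run on $S$ alone. Its game has rank $|S|-1$ and, by part 1, a unique optimal strategy. Theorem 4.1 gives the stated rate.

3) Fix an odd set $S$ with $|S|\le2n-1$. By (G2), the kernel of $\hat A_S$ is spanned by one vector $\kappa$, and no entry of $\kappa$ is zero. Put $z_S=\sum_{j\in S}\kappa_jx_j$. For $j\notin S$, the number $\beta_j=\operatorname{Im}(x_j\cdot\overline{z_S})$ is nonzero, since otherwise $\hat A_{S\cup\{j\}}$ would be singular.

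If a labeling has an optimal strategy $p$ with support $S$, then $(y_jp_j)_{j\in S}$ is a multiple of $\kappa$. Up to a global sign, it follows that

$$y_j=\operatorname{sign}\kappa_j\quad(j\in S),\qquad y_j=\operatorname{sign}\beta_j\quad(j\notin S).\tag{10}$$

Conversely, for the labels (10), the vector $|\kappa|/\|\kappa\|_1$ is optimal and has support $S$. It remains to separate these labels. The vector $\overline{z_S}$ gives margin zero on $S$ and positive margins elsewhere. By (G1), some $V_1\in\mathbb C^n$ gives margin one on $S$. Then $\overline{z_S}+\delta V_1$ separates all samples for small $\delta>0$. ■

*Remark 4.1:* The limit $W^*$ does not depend on the initial weight, the learning rate or the orders. Part 3 shows that the number of labelings separable without bias is

$$2\sum_{q\text{ odd},\ q\le2n-1}\binom Nq=2\sum_{q=0}^{2n-1}\binom{N-1}q.$$

This is Cover's number [14] for $N$ points in $\mathbb R^{2n}$. The learning rule thus realizes a bijection behind Cover's formula. For a uniformly random separable dichotomy, the set of persistent mistakes is uniform among the odd sets of size at most $2n-1$.

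*Theorem 4.3:* Let $x_1,x_2,\dots$ be independent with a common density on $O^n$, and let $y_j=P(V\cdot x_j)$ for a fixed nonzero $V\in\mathbb C^n$. Write $\operatorname{err}(W)$ for the probability that $W$ misclassifies a fresh sample, and $S_N$ for the set $S$ of the first $N$ samples. Almost surely, every infinite run on these $N$ samples satisfies $\operatorname{err}(W_T)\to\operatorname{err}(W^*)$. Moreover,

$$\mathbb E\operatorname{err}(W^*)=\frac{\mathbb E|S_{N+1}|}{N+1}\le\frac{2n-1}{N+1}.\tag{11}$$

For each $n$, there are a density and a vector $V$ for which $(N+1)\,\mathbb E\operatorname{err}(W^*)\to2n-1$.

*Proof:* The hypotheses of Theorem 4.2 hold almost surely. The bias of $W^*$ is real, so $\operatorname{Im}(W^*\cdot X)=\operatorname{Im}(x\cdot\bar z)$ with $z\ne0$. This is nonzero for almost every $x$. Since $P$ is invariant under positive scaling, dominated convergence gives the first claim.

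Let $p$ be optimal for the first $N$ samples. Almost surely, $W^*$ classifies $X_{N+1}$ correctly if and only if $(p,0)$ is optimal for the first $N+1$ samples. By uniqueness in both games, this holds if and only if $N+1\notin S_{N+1}$. Exchangeability gives (11).

For sharpness, take $d=2n-1$ generic points. By Theorem 4.2, they can be labeled so that their game $A^0$ has a unique optimal strategy with full support. Let $V$ separate them. Give probability $1/d$, spread uniformly, to the $\delta$-neighborhood of each point. For small $\delta$ these neighborhoods are disjoint and the label is constant on each.

Suppose that every neighborhood contains a sample. Let $\bar p$ list the masses that the optimal strategy of the samples assigns to the neighborhoods. Then $A^0\bar p\ge-O(\delta)$, uniformly in $N$. By Hoffman's theorem, $\bar p>0$ if $\delta$ is small enough. Hence $|S_{N+1}|=d$ with probability at least $1-d(1-1/d)^{N+1}$. ■

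*Remark 4.2:* In an infinite run, no $W_T$ classifies the whole training set correctly. The expected test error of the limit is nevertheless $O(n/N)$, with no margin assumption.

## V. A slow example

*Theorem 5.1:* For each $m\ge1$, there are samples with $n=O(m)$ inputs in $\{\pm1,\pm i\}$, separable without bias and with $\operatorname{rank}A=2m$, that have the following property. For a suitable initial weight and suitable orders, which depend on the epoch, the run is infinite and has no ties, and

$$\operatorname{dist}(p_T,\Omega)\ge c\,T^{-1/(m+1)}$$

for some $c>0$ and infinitely many $T$.

*Proof:* **1) Realizing a game.** Let $\Gamma$ be an integer skew-symmetric matrix of order $N\ge3$, and fix any labels. We define the vectors $y_jx_j$ coordinate by coordinate.

For each pair with $\Gamma_{jl}>0$, include $\Gamma_{jl}$ copies of two coordinates. In these two coordinates, sample $l$ has the entries $(1,-1)$, sample $j$ has $(i,-i)$, and every other sample has $(1,1)$. Each copy contributes $2$ to $A_{jl}$, $-2$ to $A_{lj}$, and nothing to the other entries. Thus $A=2\Gamma$.

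Add $N$ real coordinates forming the invertible matrix $\mathbf 1\mathbf 1^{\mathsf T}-2\,\mathrm{Id}$. They leave $A$ unchanged, and imaginary weights on them produce any prescribed margins. So the labels are separable without bias, and $s(W_0)$ can be chosen freely. By scaling $W_0$, we may assume $\eta=1/2$.

**2) The game.** Consider a state $(a_\nu,b_\nu)_{\nu=1}^m\in\mathbb Z^{2m}$ that starts at the origin. Each level $\nu$ has four samples and an integer threshold $\theta_\nu\ge1$. Terms with index $0$ are omitted.

| Sample | Misclassified if and only if | Effect of its update |
|---|---|---|
| $U_\nu$ | $-a_\nu\ge0$ | $b_\nu$ increases by 1 |
| $D_\nu$ | $a_\nu\ge0$ | $b_\nu$ decreases by 1 |
| $L_\nu$ | $-b_\nu\ge1$ | $a_\nu$ decreases by 1 |
| $R_\nu$ | $b_\nu-a_{\nu-1}\ge\theta_\nu$ | $a_\nu$ and $b_{\nu-1}$ increase by 1 |

Each condition has the form $\varphi\ge\theta$ with $\varphi=\sum_\nu(\alpha_\nu a_\nu+\beta_\nu b_\nu)$. The corresponding update adds $(\beta_\nu,-\alpha_\nu)$ to $(a_\nu,b_\nu)$. Give the sample the margin $\theta-\frac12-\varphi$, which is never zero.

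The changes of these margins form an integer skew-symmetric matrix $\Gamma$. It has rank $2m$, because the forms $\varphi$ span the dual space, and $\sum|\Gamma_{jl}|=O(m)$. Step 1 therefore realizes this system as an MVN with $O(m)$ inputs. One of $U_m,D_m$ is always misclassified, so every run is infinite.

In each epoch we present the levels in increasing order. Within a level, $R$ comes first, followed by $U,D,L$ in an order to be specified. The default order is $ULD$, which keeps the origin fixed.

**3) The induction.** Consider the levels $1,\dots,\nu$ alone. Let $Z_\nu(H)$ be the state with $a_\nu=H$ and all other coordinates zero. We construct a run from the origin that visits $Z_\nu(H_j)$ at times $0<t_1<t_2<\cdots$, where $H_j\ge1$ and

$$t_{j+1}=O\big(H_j^{(\nu+1)/\nu}\big).\tag{12}$$

The coordinate $a_\nu$ changes by at most one per epoch, and we may first wait at the origin. So (12) implies that for every $\tau\ge t_1$, some run of exactly $\tau$ epochs ends at a state $Z_\nu(h)$ with

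$$\max\{1,\,c\,\tau^{\nu/(\nu+1)}\}\le h\le\tau.\tag{13}$$

Set $\theta_1=1$. For $\nu\ge2$, let $\theta_\nu$ be the time $t_1$ of level $\nu-1$. Write $(a,b)=(a_\nu,b_\nu)$, $a'=a_{\nu-1}$ and $\theta=\theta_\nu$.

Suppose that the state is $Z_\nu(H)$ with $H\ge0$. For $\nu\ge2$, let $h$ be given by (13) for level $\nu-1$ and $\tau=H+\theta$. For $\nu=1$, put $h=a'=0$. The following four phases lead to $Z_\nu(H+1+h)$.

*Phase A.* If $H\ge1$, then $H+1$ epochs with order $ULD$ take $(H,0)$ to $(0,-H-1)$. Next, $H+1$ epochs with order $LUD$ lead to $(-H-1,0)$. If $H=0$, one epoch with order $DLU$ leads to $(-1,0)$ instead. In both cases, $\theta+h$ further epochs with order $LUD$ lead to $(-H-1,\theta+h)$.

The lower levels wait at the origin until the last $H+\theta$ epochs of this phase. They then perform the run that ends at $Z_{\nu-1}(h)$.

We must check that $R_\nu$ is never updated in this phase. Before the $LUD$ epochs, $b\le0$ and $a'=0$ whenever it is presented. In each $LUD$ epoch, $b$ rises by one and $a'$ changes by at most one. Thus $b-a'$ is nondecreasing from epoch to epoch, and its final value is $\theta$. Since $R_\nu$ is presented after $a'$ has moved and before $b$ rises, it always sees $b-a'\le\theta-1$.

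*Phase B.* Use the default order for $2H+2$ epochs. Each of them starts with $b\ge\theta+h$, so $R_\nu$ is updated. The coordinate $b$ rises $H$ times, stays fixed once, and then falls $H+1$ times. We reach $(H+1,\theta+h-1)$. The lower levels remain at $Z_{\nu-1}(h)$, because the effects of $D_{\nu-1}$ and $R_\nu$ on $b_{\nu-1}$ cancel.

*Phase C.* For $h$ epochs, use the order $UDL$ at level $\nu-1$. Now $D_{\nu-1}$ makes $b_{\nu-1}=-1$, and $L_{\nu-1}$ lowers $a'$ by one. Then $R_\nu$ sees $b-a'=\theta$, restores $b_{\nu-1}=0$ and raises $a$. Finally $D_\nu$ lowers $b$. We reach $(H+1+h,\theta-1)$, with the lower levels at the origin.

*Phase D.* After $\theta-1$ epochs with the default order, the state is $Z_\nu(H+1+h)$.

Repeat these phases, starting from $H_0=t_0=0$. Since $h\le H+\theta$, both $t_{j+1}-t_j$ and $H_{j+1}$ are $O(H_j+1)$. By (13), or trivially if $\nu=1$, we have $H_{j+1}-H_j\ge c(H_j+1)^{(\nu-1)/\nu}$. Hence

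$$t_{j+1}-t_j=O\big((H_j+1)^{1/\nu}(H_{j+1}-H_j)\big).$$

Summation gives (12).

**4) Conclusion.** Take $\nu=m$ and $T=t_j$. The margin of $D_m$ has decreased by $H_j\ge cT^{m/(m+1)}$. By (3) and $M_T\le NT$, the corresponding entry of $Ap_T$ is at most $-c''T^{-1/(m+1)}$ for some $c''>0$. That entry is nonnegative on $\Omega$, and the theorem follows. ■

*Remark 5.1:* The sharpness is in terms of the rank, and the example uses nongeneric inputs and changing orders. The upper bound (5) covers the fixed order used in [1], but we do not claim that it is optimal for a fixed order.

## VI. Conclusions

For $k=2$, a constant real learning rate and training by epochs, every nonterminating run of the MVN rule (1) solves the zero-sum game (2). The worst-case exponent at rank $2m$, over all orders, is exactly $1/(m+1)$. For generic inputs separable without bias, the normalized weights converge to a classifier determined by an odd set of at most $2n-1$ samples. These sets are in bijection with the separable dichotomies, and in the random model of Theorem 4.3 their mean size gives the expected test error exactly. The best exponent for a fixed order remains open.

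## References

[1] D. Xu and S. Liang, "Finite convergence of the learning algorithms for a modified multi-valued neuron," *Proc. IJCNN*, Beijing, 2014.

[2] N. N. Aizenberg, Yu. L. Ivaskiv and D. A. Pospelov, "About one generalization of the threshold function," *Doklady Akademii Nauk SSSR*, vol. 196, no. 6, 1971.

[3] I. Aizenberg, *Complex-Valued Neural Networks with Multi-Valued Neurons*. Springer, 2011.

[4] I. Aizenberg, "Adjustments to the proofs of the convergence theorems," online note, as described in [1].

[5] S. Jankowski, A. Lozowski and J. M. Zurada, "Complex-valued multistate neural associative memory," *IEEE Trans. Neural Netw.*, vol. 7, pp. 1491–1496, 1996.

[6] J. Robinson, "An iterative method of solving a game," *Ann. of Math.*, vol. 54, pp. 296–301, 1951.

[7] H. N. Shapiro, "Note on a computation method in the theory of games," *Comm. Pure Appl. Math.*, vol. 11, pp. 587–593, 1958.

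[8] B. van der Genugten, "A weakened form of fictitious play in two-person zero-sum games," *Int. Game Theory Rev.*, vol. 2, pp. 307–328, 2000.

[9] C. Daskalakis and Q. Pan, "A counter-example to Karlin's strong conjecture for fictitious play," *Proc. FOCS*, pp. 11–20, 2014.

[10] Y. Wang, "Tie-breaking agnostic lower bound for fictitious play," arXiv:2507.09902, 2025.

[11] J. Abernethy, J. Lazarsfeld and A. Wibisono, "Arbitrarily slow polynomial convergence of fictitious play," arXiv:2610.08768, 2026.

[12] I. Kaplansky, "A contribution to von Neumann's theory of games," *Ann. of Math.*, vol. 46, pp. 474–479, 1945.

[13] F. Brandl, "The distribution of optimal strategies in symmetric zero-sum games," *Games Econ. Behav.*, vol. 104, pp. 674–680, 2017.

[14] T. M. Cover, "Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition," *IEEE Trans. Electron. Comput.*, vol. EC-14, pp. 326–334, 1965.

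[15] V. N. Vapnik, *Statistical Learning Theory*. Wiley, 1998.

[16] A. J. Hoffman, "On approximate solutions of systems of linear inequalities," *J. Res. Nat. Bur. Standards*, vol. 49, pp. 263–265, 1952.
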